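# Which Kaplan–Meier Curves Can Subgroups Have? A Complete Characterization and the Exact Feasibility Threshold for Multicalibrated Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival models are commonly calibrated by matching their average prediction on a subpopulation to that subpopulation's Kaplan–Meier (KM) curve. This presumes that the KM curves of overlapping subpopulations fit together as averages do. We determine how they actually fit together. They obey one multiplicative inequality for each nonconstant monotone Boolean function of the underlying cells. None of these inequalities is redundant, and together they describe exactly the closure of the set of possible curves. We then find the exact slack that makes KM-based multicalibration feasible for every population in which each individual has complete follow-up with probability at least $\gamma$. One explicit model achieves this slack on all subpopulations at once, while three subpopulations suffice to rule out anything smaller. The true survival function needs strictly more slack.

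## 1. Introduction

Clinical decisions often rest on a predicted probability of surviving past a given time. Such predictions should be calibrated for minority groups as well as for the whole population. Since censoring hides many outcomes, calibration is usually judged against the KM estimator.

GRADUATE (Suttaket and Kok 2025) builds this comparison into training. For each of many overlapping subpopulations, it constrains the average predicted curve to lie within a given slack of the KM curve. Its guarantee assumes that these constraints are strictly feasible.

The two sides of such a constraint behave differently under pooling. The average prediction on a union of disjoint groups lies between the averages on the groups, but the KM curve need not. The strongest result we know is a two-group construction of Bladt et al. (2026), in which the pooled curve escapes the range of the group curves by almost 1. This leads to our question: *which collections of curves can be the KM curves of the subgroups of one dataset, and how far can they be from the averages of one model?*

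We make three contributions.

- **We characterize the possible collections (Theorem 1).** Write $K_A$ for the KM curve of a union $A$ of disjoint cells. Every dataset with nonempty risk sets satisfies, for example,
$$K_{12}\ge K_1K_2,\qquad K_{123}^2\ge K_{12}K_{13}K_{23},\qquad K_{12}K_{13}K_{23}\ge K_1K_2K_3K_{123}.$$
These correspond to the two-input OR, the three-input majority, and the three-input OR. Monotone Boolean functions give the complete, irredundant list.
- **We treat arbitrary families of subgroups (Corollaries 1 and 2).** Their curves are unrestricted exactly when no subgroup is a union of others. Deciding whether a table of KM values is attainable is NP-complete.
- **We find the exact feasibility threshold (Theorem 2).** If follow-up is complete with conditional probability at least $\gamma$, the smallest slack that always makes GRADUATE's population $L^2$ constraints feasible is $\Delta(\gamma)^2$. Here $\Delta(\gamma)$ solves the scalar Equation (4).

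Table 1 compares these results with earlier work.

| | Several subgroups | Arbitrary overlaps | All possible curves | Feasibility threshold |
|---|:-:|:-:|:-:|:-:|
| Suttaket and Kok (2025) | ✓ | ✓ | × | × |
| Bladt et al. (2026, App. B) | ✓ | × | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1. Scope of results on subgroup KM curves.*

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines our inequalities and our model, and Section 5 proves the results. Sections 6–8 give examples, implications, and open problems.

## 2. Related Work

KM curves serve as calibration targets within risk groups (D'Agostino and Nam 2003) and over the whole population (Chapfuwa et al. 2020, Qi et al. 2024). GRADUATE combines such targets with the multicalibration goal of Hébert-Johnson et al. (2018).

It is well known that a KM curve can be biased when censoring is independent only conditionally on covariates. Peterson (1976) and Slud and Rubinstein (1983) bound a single survival curve under dependent censoring, and Robins and Rotnitzky (1992) correct the bias by weighting. Bias alone does not settle feasibility, since an incorrect model might match all the biased targets.

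Haunsperger and Saari (1991) study aggregation paradoxes of statistical procedures, and Di Serio et al. (2009) study Simpson's paradox in survival models. Bladt et al. (2026) use a geometric censoring schedule to push a pooled KM limit outside the range of two stochastically ordered groups. Our Proposition 3 also uses a geometric schedule. Lang et al. (2025) search numerically for patient-level data compatible with published subgroup summaries.

Our proof of Theorem 1 borrows from two other fields.

- Structure functions and reliability polynomials come from reliability theory (Barlow and Proschan 1975).
- A cell's share of a risk set has the form of a Luce (1959) choice probability. Möbius inversion and flows on the Boolean lattice are standard tools for mixtures of these (Falmagne 1978, Fiorini 2004). Kono et al. (2023) obtain irredundant inequalities indexed by upper sets for choice data with unobserved alternatives.

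Proposition 2 is the classical duality of stochastic order on a poset (Kamae et al. 1977), written in Möbius coordinates. Corollary 2 follows the approach of Pitowsky (1991) to correlation polytopes. We know of no earlier connection between these tools and KM curves.

## 3. Background

### 3.1. Problem Setup

An individual has features $\mathbf x$, an event time $T\in\{1,\dots,\tau,\infty\}$, and a censoring time $C\in\{0,\dots,\tau\}$. We observe $\mathbf x$, $\min(T,C)$, and $\mathbb I[T\le C]$.

A *population* is a law of $(\mathbf x,T,C)$ with $T\perp C\mid\mathbf x$. Its true survival function is $S(t|\mathbf x)=P(T>t\mid\mathbf x)$. A *subpopulation* is a measurable set of features with positive probability.

A *model* is any measurable function $\hat S(t|\mathbf x)\in[0,1]$ that is nonincreasing in $t$. Its average over a subpopulation $A$ is $\hat S_A(t)$.

### 3.2. Kaplan–Meier Estimator

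Let $y_A(s)$ count the members of $A$ with $T\ge s$ and $C\ge s$. Let $z_A(s)$ count those with $T>s$ and $C\ge s$. The KM curve is
$$K_A(t)=\prod_{s=1}^t\frac{z_A(s)}{y_A(s)},\tag{1}$$
where $0/0=1$. For a population, we replace counts by probabilities conditional on $A$. By the law of large numbers, the sample curve converges almost surely to the population curve.

### 3.3. GRADUATE's Constraints

Let $\|h\|^2=\tau^{-1}\sum_{t=1}^\tau h(t)^2$. For a family $\mathcal G$ of subpopulations, the $L^2$ constraints are
$$\|\hat S_A-K_A\|^2\le c\qquad(A\in\mathcal G).\tag{2}$$
GRADUATE imposes (2) on a sample. Its theory concerns the *expected* constraints, in which the left side is averaged over samples from $A$. Its experiments use $c\in\{0.01,0.02\}$, $\tau=102$, and at most 25 subpopulations. A variance-adjusted variant bounds $|\hat S_A(t)-K_A(t)|$ by a multiple of Greenwood's standard error.

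## 4. Our Inequalities and Our Model

### 4.1. The Kaplan–Meier Cone

Partition the feature space into cells $[k]=\{1,\dots,k\}$ so that each subgroup is a union of cells. Then $\mathcal G$ is a family of $m$ distinct nonempty subsets of $[k]$.

A *structure function* is a monotone map $f:2^{[k]}\to\{0,1\}$ with $f(\emptyset)=0$ and $f([k])=1$. Its Möbius coefficients are
$$d_f(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(B),\qquad\text{so that}\qquad f(D)=\sum_{\emptyset\ne A\subseteq D}d_f(A).$$
We define the *Kaplan–Meier cone* by
$$\mathcal K=\Big\{(\Lambda_A)_{A\neq\emptyset}:\ \sum_A d_f(A)\Lambda_A\ge0\ \text{ for every structure function } f\Big\}.\tag{3}$$
Its projection onto the coordinates in $\mathcal G$ is $\mathcal K(\mathcal G)$. The coordinate $\Lambda_A$ will represent an increment of $-\log K_A$.

### 4.2. The Minimax Model

Fix $\gamma\in(0,1)$. For $0<r\le(1-\gamma)/\gamma$, put
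$$\alpha(r)=\big(\sqrt\gamma+\sqrt{(1-\gamma)r}\big)^2,\qquad \Phi(r)=\Big(\frac{\alpha(r)-r}{\gamma}\Big)^{\gamma}\Big(\frac{2r}{1-\gamma}\Big)^{1-\gamma}.$$
Define $\Delta=\Delta(\gamma)$ by
$$\Phi(\Delta)=1,\tag{4}$$
and write $\alpha=\alpha(\Delta)$. Lemma 2 shows that the solution exists and is unique. Our model is
$$S^\circ(t|\mathbf x)=\alpha\,S(t|\mathbf x)+\frac{\Delta}{1-\gamma}\,P(C<T\le t\mid\mathbf x),\qquad 1\le t\le\tau.\tag{5}$$
It shrinks the true curve and gives partial survival credit for events hidden by censoring. We will compare its worst-case error $\Delta$ with that of the true curve,
$$\Delta_{\rm true}=\max_{0\le a\le1}(a^\gamma-a)=(1-\gamma)\gamma^{\gamma/(1-\gamma)}.$$

## 5. Mathematical Proof

### 5.1. Notation

1. We write $y_i,z_i$ for the counts in cell $i$. Thus $y_A=\sum_{i\in A}y_i$ and $z_A=\sum_{i\in A}z_i$ in a dataset.
2. A dataset is *proper* if $z_i(\tau)>0$ for every cell. All its KM values are then positive.
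3. For $i\in D\subseteq[k]$, the vector $g_{i,D}$ has coordinates $g_{i,D}(A)=\mathbb I[i\in A\subseteq D]$.

### 5.2. Mathematical Proof of Theorem 1

Proposition 1 shows that each timestep contributes a vector in $\mathcal K$. Proposition 2 finds generators of $\mathcal K$, and Proposition 3 realizes them one timestep at a time.

**Definition 1 (Attainability).** Fix checkpoints $0=t_0<\dots<t_n\le\tau$. A table of positive numbers $\kappa_A(t_j)$, with $A\in\mathcal G$ and $\kappa_A(0)=1$, is *attainable* if it is a limit of tables $K_A(t_j)$ of proper datasets.

**Proposition 1.** *For every proper dataset and timestep $s$, the vector $\big(\log\frac{y_A(s)}{z_A(s)}\big)_A$ lies in $\mathcal K$.*

*Proof.* Fix a structure function $f$. Let the random set $D$ contain each $i$ independently with probability $p_i$, and put
$$h_f(p)=\mathbb E f(D)=\sum_A d_f(A)\prod_{i\in A}p_i.$$
Since $f$ is monotone, $h_f$ is nondecreasing in each coordinate on $[0,1]^k$.

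For $y\ge z>0$, Frullani's integral gives $\log(y/z)=\int_0^\infty(e^{-\xi z}-e^{-\xi y})\,d\xi/\xi$. Also, $e^{-\xi y_A}=\prod_{i\in A}e^{-\xi y_i}$, and likewise for $z_A$. Suppressing $s$, we obtain
$$\sum_A d_f(A)\log\frac{y_A}{z_A}=\int_0^\infty\Big[h_f\big((e^{-\xi z_i})_i\big)-h_f\big((e^{-\xi y_i})_i\big)\Big]\frac{d\xi}{\xi}.$$
The integrand is nonnegative because $z_i\le y_i$. ∎

**Proposition 2.** *The cone $\mathcal K$ consists of the nonnegative combinations of the vectors $g_{i,D}$. Each inequality in (3) defines a different facet.*

*Proof.* Let $\mathcal C$ be the cone generated by the $g_{i,D}$. To a vector $d$, associate the set function $F(D)=\sum_{\emptyset\ne A\subseteq D}d(A)$. This is a linear bijection onto the set functions with $F(\emptyset)=0$, and
$$\langle d,g_{i,D}\rangle=F(D)-F(D\setminus\{i\}).$$
Hence $d$ lies in the dual cone $\mathcal C^*$ exactly when $F$ is monotone.

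Such an $F$ equals $\int_0^{F([k])}\mathbb I[F>a]\,da$, which is a nonnegative combination of structure functions. So the $d_f$ generate $\mathcal C^*$. Since $\mathcal C$ is finitely generated, $\mathcal C=\mathcal C^{**}=\mathcal K$.

The cone $\mathcal C^*$ contains no line, because its set functions are nonnegative. Its extreme rays therefore correspond to the facets of $\mathcal K$. Suppose that $f=F_1+F_2$, with both summands monotone and zero at $\emptyset$. Where $f(D)=0$, both summands vanish. Where $f(D)=1=f([k])$, monotonicity forces $F_j(D)=F_j([k])$. Thus $F_j=F_j([k])f$, and $d_f$ spans an extreme ray. Distinct structure functions are not proportional. ∎

**Proposition 3.** *For each $s\le\tau$, choose $i_s\in D_s\subseteq[k]$ and $w_s\ge0$. There is a sequence of proper datasets along which*
$$\log\frac{y_A(s)}{z_A(s)}\longrightarrow w_s\,g_{i_s,D_s}(A)\qquad\text{for all }A\text{ and }s.$$

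*Proof.* For an integer $M\ge2$, set
$$y_j(s)=M^{2(\tau-s)}\times\begin{cases}M^2,&j\notin D_s,\\ M,&j=i_s,\\ 1,&j\in D_s\setminus\{i_s\}.\end{cases}$$
Set $z_{i_s}(s)=M^{2(\tau-s)}\lceil Me^{-w_s}\rceil$, and $z_j(s)=y_j(s)$ for $j\ne i_s$. With $y_j(\tau+1)=0$, we have
$$y_j(s)\ge z_j(s)\ge M^{2(\tau-s)}\ge y_j(s+1).$$
These are therefore the counts of a proper dataset. At step $s$, cell $j$ has $y_j(s)-z_j(s)$ events and $z_j(s)-y_j(s+1)$ censorings.

The ratio $y_A(s)/z_A(s)$ behaves as follows as $M\to\infty$.

- If $i_s\notin A$, it equals 1.
- If $i_s\in A\not\subseteq D_s$, it lies in $[1,1+1/M]$.
- If $i_s\in A\subseteq D_s$, it equals $\frac{M+|A|-1}{\lceil Me^{-w_s}\rceil+|A|-1}$, which tends to $e^{w_s}$. ∎

Each of these datasets is also the exact observed-data law of a population. Let $\mathbf x$ be the cell, with probabilities proportional to $y_j(1)$. In cell $j$, take $T$ and $C\ge1$ independent, with
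$$P(T>s\mid T\ge s)=\frac{z_j(s)}{y_j(s)},\qquad P(C>s\mid C\ge s)=\frac{y_j(s+1)}{z_j(s)}.$$
Conditional independence thus imposes no further restriction on the curves.

We can now state our first main result.

**Theorem 1.**

*(a) For every proper dataset and structure function $f$, the product $\prod_AK_A(t)^{d_f(A)}$ is nonincreasing in $t$ and equals 1 at $t=0$.*

*(b) Suppose consecutive checkpoints are at least $m$ steps apart. A table is attainable if and only if*
$$\Big(\log\frac{\kappa_A(t_{j-1})}{\kappa_A(t_j)}\Big)_{A\in\mathcal G}\in\mathcal K(\mathcal G)\qquad\text{for }j=1,\dots,n.$$
*For continuous-time data, no spacing condition is needed.*

*(c) No inequality can be removed from (3). The number of facets of $\mathcal K$ is the Dedekind number minus 2, namely $4,18,166,7579$ for $k=2,3,4,5$.*

*Proof.* Part (a) follows from (1) and Proposition 1. So does necessity in (b), because $\mathcal K(\mathcal G)$ is a finitely generated, hence closed, convex cone.

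For sufficiency, Proposition 2 and Carathéodory's theorem for cones express the $j$th vector as a nonnegative combination of at most $m$ projected generators. Assign these to distinct steps in $(t_{j-1},t_j]$, give all unused steps weight zero, and apply Proposition 3.

In continuous time, any finite dataset lives on a finite grid containing the checkpoints, and any interval can be divided into $m$ steps. Part (c) is Proposition 2, since the Dedekind number counts all monotone Boolean functions, including the two constants. ∎

Call a family *union-free* if no member is a union of other members. A *fractional cover* of $A$ is a set of weights $\beta_B\ge0$ on nonempty $B\subseteq A$ such that $\sum_{B\ni i}\beta_B\ge1$ for every $i\in A$.

**Corollary 1.**

*(a) Every proper dataset satisfies $K_A(t)\ge\prod_BK_B(t)^{\beta_B}$ for every fractional cover of $A$.*

*(b) $\mathcal K(\mathcal G)=\mathbb R_+^{\mathcal G}$ if and only if $\mathcal G$ is union-free.*

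*(c) Let $\mathcal G=\mathcal G_0\cup\{[k]\}$, where $\mathcal G_0$ is a union-free family of proper subsets. Then $\Lambda\in\mathcal K(\mathcal G)$ if and only if $\Lambda\ge0$ and $\Lambda_{[k]}\le\sum_B\beta_B\Lambda_B$ for every fractional cover of $[k]$ supported on $\mathcal G_0$.*

*Proof.* (a) If $g_{i,D}(A)=1$, then $g_{i,D}(B)=1$ whenever $i\in B\subseteq A$. Hence $\Lambda_A\le\sum_B\beta_B\Lambda_B$ holds for all generators, and so on all of $\mathcal K$.

(b) If $\mathcal G$ is union-free, each $A\in\mathcal G$ has a cell $i$ that lies in no other member contained in $A$. Then $g_{i,A}$ projects to the unit vector at $A$. The converse follows from the inequality in (a).

(c) Necessity was shown in (a). Conversely, linear programming duality gives $w\ge0$ with $\sum_iw_i=\Lambda_{[k]}$ and $\sum_{i\in B}w_i\le\Lambda_B$ for all $B\in\mathcal G_0$. (If some cell is uncovered, put all the weight on it.) Start from $\sum_iw_ig_{i,[k]}$. Fill the remaining deficits with the unit vectors from (b), which vanish at $[k]$. ∎

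**Corollary 2.** *Given $\mathcal G$ and a rational vector $\Lambda$, deciding whether $\Lambda\in\mathcal K(\mathcal G)$ is NP-complete. This holds even if every subgroup has at most three cells.*

*Proof.* A list of at most $m$ generators is a certificate that can be checked by linear programming.

For hardness, we reduce from graph 3-colorability (Garey et al. 1976). Use a cell $0$, and a cell $(v,a)$ for each vertex $v$ and color $a\in\mathbb Z_3$. Prescribe
$$\Lambda_{\{0\}}=3,\qquad\Lambda_{\{(v,a)\}}=0,\qquad\Lambda_{\{0,(v,a)\}}=1.$$
Also prescribe zero on $\{0,(v,a),(v,b)\}$ for $a\ne b$, and on $\{0,(v,a),(v',a)\}$ for each edge $vv'$.

Suppose $\Lambda$ is a positive combination of projected generators. The singleton values force every generator used to have $i=0$, with total weight 3. The triples force each of their sets $D$ to contain at most one color per vertex and no monochromatic edge. Since $\sum_a\Lambda_{\{0,(v,a)\}}=3$, each $D$ contains a color of every vertex $v$. It is therefore a proper coloring.

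Conversely, take the three cyclic shifts of a proper coloring and adjoin cell $0$ to each. The three resulting generators $g_{0,D}$ sum to $\Lambda$ on $\mathcal G$. ∎

### 5.3. Mathematical Proof of Theorem 2

Proposition 3 uses very heavy censoring. We now limit the censoring and work with populations.

**Assumption 1.** $P(C=\tau\mid\mathbf x)\ge\gamma$ for every $\mathbf x$.

**Proposition 4.** *Under Assumption 1, $S^\circ$ is a model. For every subpopulation $A$ and every $1\le t\le\tau$,*
$$|S^\circ_A(t)-K_A(t)|\le\Delta\qquad\text{and}\qquad|S_A(t)-K_A(t)|\le\Delta_{\rm true}.$$

*Proof.* We use Lemmas 1 and 2, which are proved below. Define
$$V(t|\mathbf x)=\frac{P(C<T\le t\mid\mathbf x)}{1-\gamma},\qquad U(t|\mathbf x)=1-S(t|\mathbf x)-V(t|\mathbf x).$$
By conditional independence, the increment of $V$ at $s$ is $P(T=s|\mathbf x)P(C<s|\mathbf x)/(1-\gamma)$. By Assumption 1, this lies between $0$ and $P(T=s|\mathbf x)$. Hence $U$ and $V$ are both nondecreasing from zero.

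Since $0<\Delta<\alpha<1$ by Lemma 2, the function $S^\circ=\alpha S+\Delta V$ is nonincreasing and takes values in $[0,1]$.

Now let $S,U,V$ denote averages over $A$ at time $t$, and let $K=K_A(t)$. If $S=0$, the first step at which $S_A$ vanishes has $z_A=0<y_A$. Then $K=0$, and both claims hold. Otherwise, Lemma 1 gives
$$\frac{\gamma S}{\gamma S+U+\gamma V}\le K\le S^\gamma(S+V)^{1-\gamma}.\tag{6}$$

*Upper bound on $K$.* By (4) and the weighted AM–GM inequality,
$$K\le\Big(\frac{\alpha-\Delta}{\gamma}S\Big)^{\gamma}\Big(\frac{2\Delta}{1-\gamma}(S+V)\Big)^{1-\gamma}\le(\alpha-\Delta)S+2\Delta(S+V).$$
The right side equals $S_A^\circ(t)+\Delta(S+V)$, which is at most $S_A^\circ(t)+\Delta$.

*Lower bound on $K$.* Since $S+U+V=1$, we have
$$(\gamma S+U)-(S+U)(\gamma S+U+\gamma V)=(1-\gamma)UV\ge0.$$
Put $q=(\gamma S+U)/S$. Then (6) gives $K\ge\gamma(S+U)/q$. Also $S+U=S(q+1-\gamma)$, and AM–GM gives
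$$(q+1-\gamma)\Big(\frac\gamma q+\Delta\Big)=\gamma+(1-\gamma)\Delta+\Delta q+\frac{\gamma(1-\gamma)}q\ge\alpha.\tag{7}$$
Therefore $K\ge\alpha S-\Delta(S+U)=S_A^\circ(t)-\Delta$.

*The true curve.* By (6), $K-S\le S^\gamma-S\le\Delta_{\rm true}$. In the other direction, $U+\gamma V\le1-S$ gives
$$S-K\le\frac{(1-\gamma)S(1-S)}{\gamma S+1-S}\le\frac{1-\gamma}{(1+\sqrt\gamma)^2}\le\Delta_{\rm true}.$$
The middle step uses $\frac{\gamma}{1-S}+\frac1S\ge(1+\sqrt\gamma)^2$ for $S<1$, and the last step uses Lemma 2. ∎

**Lemma 1.** *Inequality (6) holds whenever $S_A(t)>0$.*

*Proof.* We suppress $A$. Let $u_s,v_s\ge0$ be the increments of $U,V$ at $s$. Then $S(s-1)=S(s)+u_s+v_s$, and the probability of an observed event at $s$ is
$$e_s=y(s)-z(s)=u_s+\gamma v_s.$$
Assumption 1 and conditional independence give $\gamma S(s)\le z(s)\le S(s)$.

For the lower bound, put $\ell(s)=\gamma S(t)+\sum_{s<j\le t}e_j$. Since $z(s)\ge y(s+1)=z(s+1)+e_{s+1}$, backward induction gives $z(s)\ge\ell(s)$ for $1\le s\le t$. Hence
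$$K(t)=\prod_{s\le t}\frac{z(s)}{z(s)+e_s}\ge\prod_{s\le t}\frac{\ell(s)}{\ell(s-1)}=\frac{\gamma S(t)}{\gamma S(t)+U(t)+\gamma V(t)}.$$

For the upper bound, weighted AM–GM gives
$$S(s)+e_s=\gamma S(s-1)+(1-\gamma)(S(s)+u_s)\ge S(s-1)^\gamma(S(s)+u_s)^{1-\gamma}.$$
Using $z(s)\le S(s)\le1-U(s)$, we obtain
$$\frac{z(s)}{y(s)}\le\frac{S(s)}{S(s)+e_s}\le\Big(\frac{S(s)}{S(s-1)}\Big)^\gamma\Big(\frac{1-U(s)}{1-U(s-1)}\Big)^{1-\gamma}.$$
The product over $s\le t$ telescopes, and $1-U=S+V$. ∎

**Lemma 2.** *Equation (4) has a unique solution. With $\Delta_0=(1-\gamma)/(1+\sqrt\gamma)^2$, it satisfies*
$$\Delta<\tfrac{1-\gamma}2,\qquad\Delta<\Delta_0\le\Delta_{\rm true},\qquad\Delta<\alpha<1.$$

*Proof.* The function
$$\psi(r)=\frac{\alpha(r)-r}{\gamma}=1-r+2\sqrt{(1-\gamma)r/\gamma}$$
increases strictly from 1 on $(0,(1-\gamma)/\gamma]$. So $\Phi$ increases strictly from 0, and $\Phi((1-\gamma)/2)>1$. This gives existence, uniqueness, $\Delta<(1-\gamma)/2$, and $\alpha>\Delta$.

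Put $g=\sqrt\gamma$. Then $\alpha(\Delta_0)=1$ and
$$\log\Phi(\Delta_0)=g^2\log\frac2{g(1+g)}-(1-g^2)\log\frac{(1+g)^2}2.$$
Apply $\log a\le a-1$ at $a=g$ and at $a=(1+g)/2$, and use $\log2<0.7$. The first logarithm is then at least $\frac32(1-g)$, and the second is at most $g-0.3$. Thus
$$\log\Phi(\Delta_0)\ge(1-g)\big[0.5(g-0.7)^2+0.055\big]>0.$$
It follows that $\Delta<\Delta_0$ and $\alpha<1$.

Finally, $-2\log g\le g^{-1}-g$ gives $\frac{-\gamma\log\gamma}{1-\gamma}\le g\le2\log(1+g)$. Exponentiating yields $\Delta_0\le\Delta_{\rm true}$. ∎

**Proposition 5.** *Let $0\le c<\Delta^2$. For all large $\tau$, there are a population satisfying Assumption 1 and three subpopulations on which no model satisfies (2). If $0\le c<\Delta_{\rm true}^2$, then for all large $\tau$ there is such a population whose true curve violates (2). In both cases, $\mathbf x$ takes finitely many values.*

*Proof.* Take $\rho>1$, $\mu>0$, and an integer $1\le L<\tau$. Define the population as follows.

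| Feature | Relative mass | $T$ | $C$ |
|---|---|---|---|
| $R$ | $1$ | $\infty$ | $L$ with probability $1-\gamma$, otherwise $\tau$ |
| $E_j$, $1\le j\le L$ | $\rho^{(L-j)/L}(\rho^{1/L}-1)$ | $j$ | $j-1$ with probability $1-\gamma$, otherwise $\tau$ |
| $W$ | $\mu$ | $L+1$ | $\tau$ |

Assumption 1 holds, and $T\perp C\mid\mathbf x$ because $\mathbf x$ determines $T$. The set $E=\bigcup_jE_j$ has mass $\rho-1$. Our subpopulations are $E$, $R\cup E$, and $R\cup W$.

In $R\cup E$, step $j\le L$ has surviving mass $\rho^{(L-j)/L}$ and observed event mass $\gamma\rho^{(L-j)/L}(\rho^{1/L}-1)$. For every $t>L$, we therefore have
$$K_E(t)=0,\qquad K_{R\cup E}(t)=H_L:=\big(1+\gamma(\rho^{1/L}-1)\big)^{-L},\qquad K_{R\cup W}(t)=\frac\gamma{\gamma+\mu}.$$
As $L\to\infty$, $H_L\to\rho^{-\gamma}$.

Let $\sigma_R,\sigma_E,\sigma_W$ be the averages of any model at a time $t>L$. Up to sign, its three errors are
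$$\varepsilon_1=\sigma_E,\qquad\varepsilon_2=H_L-\frac{\sigma_R+(\rho-1)\sigma_E}\rho,\qquad\varepsilon_3=\frac{\sigma_R+\mu\sigma_W}{1+\mu}-\frac\gamma{\gamma+\mu}.$$
Since $\sigma_W\ge0$,
$$(\rho-1)\varepsilon_1+\rho\varepsilon_2+(1+\mu)\varepsilon_3\ge\rho H_L-\frac{\gamma(1+\mu)}{\gamma+\mu}.\tag{8}$$

Choose
$$\rho=\Big(\frac{1-\gamma}{2\Delta}\Big)^{1/\gamma},\qquad\mu=\sqrt{\frac{\gamma(1-\gamma)}\Delta}-\gamma.$$
Lemma 2 gives $\rho>1$ and $\mu>0$. By (4),
$$\frac{\alpha-\Delta}{\gamma}=\rho^{1-\gamma}=\frac{2\Delta\rho}{1-\gamma},\qquad\text{so}\qquad\rho^{1-\gamma}=\alpha-\Delta+2\Delta\rho.$$
Equality holds in (7) at $q=\gamma+\mu$, so $\gamma(1+\mu)/(\gamma+\mu)=\alpha-\Delta(1+\mu)$.

The right side of (8) therefore tends to $\Delta(2\rho+\mu)$, and the weights on the left sum to $2\rho+\mu$. Thus a fixed convex combination of the three errors is at least $\Delta_L$ at every $t>L$. Here $\Delta_L$ does not depend on the model and tends to $\Delta$. By the triangle inequality,
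$$\max_A\|\hat S_A-K_A\|\ge\Delta_L\sqrt{1-L/\tau}.\tag{9}$$
Taking $L$ large, and then $\tau$ large, makes the right side exceed $\sqrt c$.

For the true curve, take instead $\rho=\gamma^{-1/(1-\gamma)}$. Its error on $R\cup E$ at every $t>L$ is $H_L-1/\rho$, which tends to $\Delta_{\rm true}$. ∎

Our second main result combines Propositions 4 and 5.

**Theorem 2.** *Fix $\gamma\in(0,1)$, and consider all horizons $\tau$, all populations satisfying Assumption 1, and all families of subpopulations.*

*(a) The constraints (2) are always feasible if and only if $c\ge\Delta^2$. In that case, $S^\circ$ satisfies them for all subpopulations at once.*

*(b) The true survival function is always feasible if and only if $c\ge\Delta_{\rm true}^2$. Moreover, $\Delta_{\rm true}>\Delta$.*

*(c) If $c>\Delta^2$ and $\mathcal G$ is finite, then $S^\circ$ is strictly feasible for the expected constraints at all large sample sizes. If $c<\Delta^2$, there are a population and three subpopulations whose expected constraints are infeasible at all large sample sizes. Their sample constraints are infeasible with probability tending to 1.*

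*Proof.* Parts (a) and (b) follow from Propositions 4 and 5 and Lemma 2.

For (c), let a superscript $N$ denote a sample of size $N$ from $A$. By the law of large numbers and bounded convergence,
$$\mathbb E\|S_A^{\circ,N}-K_A^N\|^2\to\|S_A^\circ-K_A\|^2\le\Delta^2.$$
This proves the first claim.

Now take the population in Proposition 5. For every model, Jensen's inequality gives
$$\mathbb E\|\hat S_A^N-K_A^N\|^2\ge\|\hat S_A-\mathbb EK_A^N\|^2.$$
The convergence $\mathbb EK_A^N\to K_A$ does not involve the model, so (9) proves the second claim.

Finally, $\mathbf x$ takes finitely many values, so $\hat S_A^N\to\hat S_A$ almost surely, uniformly over models. Together with $K_A^N\to K_A$ and (9), this proves the last claim. ∎

## 6. Examples

**Example 1: Two cells.** Cell 1 has 16 patients. Eight die at step 1, seven are then censored, and one survives step 2. Cell 2 has four patients, of whom two die at step 2 and two survive it. Then
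$$K_1(2)=K_2(2)=0.5,\qquad K_{12}(2)=\tfrac{12}{20}\cdot\tfrac35=0.36.$$
Every model misses one of these targets by at least $0.07$. Replicating each patient leaves the curves unchanged and sends Greenwood's variances to zero. The variance-adjusted constraints therefore become infeasible.

In general, $K_{12}\ge K_1K_2$ shows that pooling two cells can undershoot the lower curve by at most $1/4$, and Theorem 1 shows that this is sharp. By contrast, pooling can overshoot the higher curve by almost 1.

**Example 2: Three cells.** Table 2 lists the 18 facets for $k=3$.

| Structure function | Copies | Inequality |
|---|:-:|---|
| AND of the cells in $A$ | 7 | $K_A\le1$ |
| $1\vee2$ | 3 | $K_{12}\ge K_1K_2$ |
| $1\vee(2\wedge3)$ | 3 | $K_{123}\ge K_1K_{23}$ |
| $1\wedge(2\vee3)$ | 3 | $K_{123}\ge K_{12}K_{13}$ |
| Majority | 1 | $K_{123}^2\ge K_{12}K_{13}K_{23}$ |
| $1\vee2\vee3$ | 1 | $K_1K_2K_3K_{123}\le K_{12}K_{13}K_{23}$ |

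*Table 2. The complete inequalities for three cells at one checkpoint.*

Suppose each cell has KM value $0.8$ and each pair has value $0.7$. The attainable pooled values are then exactly $[0.7^{3/2},(7/8)^3]\approx[0.586,0.670]$.

**Example 3: Crossed attributes.** The four subgroups of men, women, young, and old form a union-free family. By Corollary 1, one dataset can have KM survival arbitrarily close to 1 for both sexes and arbitrarily close to 0 for both age groups. A model's overall average lies between its averages for the sexes, and also between its averages for the age groups. Some target is therefore missed by almost $1/2$.

## 7. Practical Implications

Table 3 evaluates the two thresholds.

| $\gamma$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| $\Delta$ | 0.025 | 0.067 | 0.153 | 0.275 | 0.382 |
| $\Delta_{\rm true}$ | 0.039 | 0.105 | 0.250 | 0.472 | 0.697 |

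*Table 3. Worst-case errors of the best model and of the true curve.*

The slack $c=0.01$ guarantees feasibility only when $\gamma$ is at least about $0.65$. For $c=0.02$, the requirement is about $0.53$. These are worst-case statements, and we do not claim that GRADUATE's reported experiments were infeasible.

The lower bound applies to every architecture, so neither more data nor a larger network can remove it. When $\Delta^2\le c<\Delta_{\rm true}^2$, the constraints can always be met, but meeting them may force a model away from the truth. In that range, better agreement with KM curves need not mean more accurate predictions.

Theorem 1 also gives a check on published subgroup curves that needs no patient-level data and no assumption about censoring. Within the cells' common follow-up, a violation beyond rounding error proves that the curves do not come from one dataset.

## 8. Conclusion and Future Work

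The KM curves of subgroups are governed by exactly one inequality for each nonconstant monotone Boolean function. Under limited censoring, their worst-case distance from the averages of a single model is exactly $\Delta(\gamma)$.

Theorem 1 describes a closure, and its approximating datasets can be very large. It remains open to characterize the curves that are possible when the numbers at risk are also prescribed. A second open problem is the exact feasibility threshold for a fixed horizon or a fixed family of subgroups.
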